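\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Seff}{S_{\mathrm{eff}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\golf}{\textsc{Golf}}

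\title{Near-Optimal Reinforcement Learning with a Short-Term Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many partially observable tasks, a few recent observations and actions identify the hidden state. Efroni, Jin, Krishnamurthy and Miryoosefi (2022) modeled such tasks as $m$-step decodable POMDPs. They showed that, with rich observations, an $\epsilon$-optimal policy can be learned from $\tilde O(H^3SA^m\log N/\epsilon^2)$ episodes. Here $H$ is the horizon, $S$ and $A$ count latent states and actions, and $N$ is the size of the function class. We show that the minimax rate under the same assumptions is $\tilde\Theta(HSA^m\log N/\epsilon^2)$. The upper bound is attained without random exploration and comes with the near-optimal regret $\tilde O(\sqrt{HSA^mK\log N})$ over $K$ episodes. It extends to linear latent dynamics, and for finite model classes it improves the best model-based bound by a factor of $H$. The lower bound matches it in all parameters simultaneously, up to logarithmic factors. We also remove the need for exact decodability: an average approximation error $\eta$ costs only $\tilde O(HS\eta)$ in value, with no factor exponential in $m$.
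\end{abstract}

\section{Introduction}

A reinforcement learning agent rarely sees the full state of its environment. It must then act on the history of what it has observed, as in a Partially Observable Markov Decision Process (POMDP). In the worst case, learning a POMDP takes a number of episodes that is exponential in the horizon \citep{kal16}.

Often, however, only the recent past matters. Take an agent that plays a video game from pixels. One frame shows where the ball is, and two frames show where it is going. Practical agents exploit this by stacking a few frames \citep{mnih15}. \citet{ejkm22} gave the practice a theoretical basis by introducing \emph{$m$-step decodable POMDPs}, in which the last $m$ steps determine the latent state. Their main theorem allows arbitrarily many observations and assumes realizability and completeness of value function classes of size $N$. It states that the algorithm $m$-\golf\ finds an $\epsilon$-optimal policy in $\tilde O(H^2SA^m\log N/\epsilon^2)$ epochs. Each epoch consists of $H$ episodes.

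This theorem leaves three gaps. Its companion lower bound is $\Omega(A^m/\epsilon^2)$, which does not say whether $A^m$ must multiply the other parameters. The algorithm takes random actions in every episode, so it yields only $K^{2/3}$ regret through exploring and then committing. Finally, the decoder must never make a mistake. We therefore ask: \emph{What is the statistical price of a short-term memory, and what happens when the memory is only approximately sufficient?}

\paragraph{Our contributions.}
As a warm-up, we show that the distributions of memory windows under all policies are dominated by one measure of total mass $SA^m$. This makes random exploration unnecessary.

Our main result determines the minimax sample complexity up to logarithmic factors. It is
\[
\tilde\Theta\big(HSA^m\log N/\epsilon^2\big).
\]
The upper bound (Theorem~\ref{thm:upper}) saves a factor of $H^2$ over \citet{ejkm22} without adding any assumption. It follows from a regret bound of $\tilde O(\sqrt{HSA^mK\log N})$. For linear latent dynamics, the dimension replaces $S$. The bound also covers classes that share parameters across time steps, so for finite model classes it saves a factor of $H$ over \citet{cbm22}. The lower bound (Theorem~\ref{thm:lower}) shows that the entire product is necessary, for every $m\ge1$.

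We then drop decodability (Theorem~\ref{thm:robust}). In any POMDP with $S$ states, if realizability and completeness hold up to an average error $\eta$, we learn a policy that is within $\epsilon+\tilde O(HS\eta)$ of the best history-dependent policy. The absence of $A^m$ from the second term matters, since otherwise a longer memory could make the guarantee worse.

The upper bound rests on a change of measure with \emph{truncated occupancies}, in which each past episode is weighted according to the errors of the value function that generated it (Section~\ref{sec:overview}). This argument applies to any process with bounded coverability.

\subsection{Related Work}

The first relevant line of work concerns decodable POMDPs. \citet{uehara22} recover a guarantee similar to that of \citet{ejkm22} in an actor-critic framework. \citet{zhan22}, \citet{liu22} and \citet{cbm22} treat decodable POMDPs as predictive state representations and learn them from a model class $\Theta$. The sharpest such bound that we know is $\tilde O(H^2dA^m\log|\Theta|/\epsilon^2)$ for latent rank $d$ \citep{cbm22}. \citet{zhong22} bound the cumulative suboptimality of the policies their algorithm proposes, but collect data with separate exploration policies. Finite windows have also been used as approximations, in observable POMDPs \citep{uehara22,guo23} and in tabular POMDPs with stable filters \citep{jk26}. Our approximation result uses value function classes and places no condition on the emissions.

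The second line concerns \emph{coverability}. For MDPs with coverability coefficient $C$, \citet{xie22} prove that \golf\ \citep{jlm21} has regret $\tilde O(H\sqrt{CK\log N})$. Our first algorithm is a small modification of \golf, and our analysis ends with their potential argument. \citet[Theorem~5.1]{fhqr24} obtain a $\sqrt H$ dependence when past data control the full sum of per-step errors. Here the data control only a truncated sum, and our change of measure is designed for this case. Stopping times were used to remove horizon factors in imitation learning by \citet{fbm24}. \citet{ack24} prevent coverability from amplifying misspecification in the supremum norm. We borrow their disagreement filter, but need a further idea because a decoder that errs rarely can have constant error in that norm.

Our lower bound combines the waiting state and tree of \citet{dmkv21} with the combination lock of \citet{kal16}. \citet{cwxmb23} combine trees and locks with a second-moment argument for mixtures to obtain lower bounds in revealing POMDPs. The product $A\log N$ is familiar from contextual bandits \citep{adkls12}.

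\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

\paragraph{POMDPs.}
An episodic POMDP has horizon $H$, at most $A$ actions, and at most $S$ latent states (except in Section~\ref{sec:linear}). States and observations are countable, and no bound depends on the number of observations. At step $h$ the latent state $s_h$ emits an observation $o_h$. The agent receives $r_h=r_h(o_h)\ge0$ and chooses $a_h$, and then $s_{h+1}\sim\PP_h(\cdot\mid s_h,a_h)$. The initial distribution, transitions and emissions are unknown, and the last two may depend on $h$. We assume $\sum_h r_h\le1$ almost surely and put $r_{H+1}=0$.

\paragraph{Multi-step decodability.}
Let $m(h)=\max\{h-m+1,1\}$ and $z_h=((o,a)_{m(h):h-1},o_h)$. We call $x_h=(z_h,a_h)$ the \emph{window} at step $h$. A window is \emph{reachable} if some policy produces it with positive probability.

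\begin{assumption}[$m$-step decodability]\label{as:dec}
There are unknown maps $\phi^\star_h$ such that $s_h=\phi_h^\star(z_h)$ almost surely, for every $h$ and every policy.
\end{assumption}

\paragraph{Policies and value functions.}
A policy $\pi$ may be randomized and may use the whole history. Its value is $V^\pi=\EE_\pi\sum_h r_h$, and $V^\star=\sup_\pi V^\pi$. For a tuple $f=(f_1,\dots,f_H)$ of functions on windows, let $\pi_f$ be the greedy policy, and define
\[
y_h(f)=r_{h+1}+\max_a f_{h+1}(z_{h+1},a),\qquad \Phi(f)=\EE\big[\max_a f_1(o_1,a)\big],
\]
with $f_{H+1}=0$. Under Assumption~\ref{as:dec}, the conditional mean of $y_h(f)$ given the history through $a_h$ depends only on $x_h$. We denote it by $(\cT f)_h(x_h)$. The optimal $Q$-function satisfies $Q^\star=\cT Q^\star$ and $V^\star=\EE r_1+\Phi(Q^\star)$. We set $\cT f$ and $Q^\star$ to zero on unreachable windows.

\paragraph{Learning objective.}
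A policy is $\epsilon$-optimal if $V^\pi\ge V^\star-\epsilon$. A learner that executes $\pi^1,\dots,\pi^K$ has regret $\Reg(K)=\sum_{k=1}^K(V^\star-V^{\pi^k})$.

\subsection{Function approximation}

The learner knows two classes $\cF\subseteq\cG$ of such tuples. Members of $\cF$ take values in $[0,1]$, and members of $\cG$ in $[0,2]$. In the next two assumptions, only values on reachable windows matter.

\begin{assumption}[Realizability]\label{as:real}
$Q^\star\in\cF$.
\end{assumption}

\begin{assumption}[Generalized completeness]\label{as:comp}
$\cT f\in\cG$ for all $f\in\cF$.
\end{assumption}

These are the assumptions of \citet{ejkm22}, who in addition take $\cF=\prod_h\cF_h$ and $\cG=\prod_h\cG_h$ to be $[0,1]$-valued \emph{product classes}. We write $\cN_\cG(\rho)$ for the $\rho$-covering number of $\cG$ in the metric $\max_h\|g_h-g'_h\|_\infty$.

\section{Warmup: Covering the Memory Window}\label{sec:warm}

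The number of windows can be huge, and so can their Bellman rank \citep{ejkm22}. Their total reachable mass, on the other hand, is always small. Define
\[
\Seff=\max_{t\in[H]}\sum_s\sup_\pi\PP_\pi(s_t=s)\le S.
\]

\begin{proposition}[Window coverability]\label{prop:cover}
In any POMDP and for any $h$, $\ \sum_x\sup_\pi\PP_\pi(x_h=x)\le\Seff A^m$.
\end{proposition}

The left-hand side is the coverability coefficient of \citet{xie22}, who discuss the case $m=1$. Under decodability the suffixes $z_h$ form an MDP. In the setting of their theorem, Proposition~\ref{prop:cover} therefore gives regret $\tilde O(H\sqrt{SA^mK\log N})$, and hence sample complexity $\tilde O(H^2SA^m\log N/\epsilon^2)$. This is still a factor of $H$ above the optimal rate.

\section{Main results}\label{sec:main}

Algorithm~\ref{alg:main} is an optimistic method that follows a greedy policy for the whole of each episode. Unlike \golf\ and $m$-\golf, it imposes a single constraint on the loss pooled over all steps. Superscript $i$ marks data from episode $i$. The initial value $\Phi(f)$ is estimated by
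\[
\hat\Phi_k(f)=\frac1{k-1}\sum_{i<k}\max_a f_1(o_1^i,a),\qquad\hat\Phi_1=0.
\]

\begin{algorithm}[t]
\caption{Pooled \golf}\label{alg:main}
\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,K$}
\STATE \textbf{Pool} the losses: $\cL_k(g,f)=\sum_{i<k}\sum_{h=1}^H\big(g_h(x_h^i)-y_h^i(f)\big)^2$.
\STATE \textbf{Set} $\cB^k=\{f\in\cF:\cL_k(f,f)\le\inf_{g\in\cG}\cL_k(g,f)+\beta\}$.
\STATE \textbf{Choose} $f^k\in\cB^k$ maximizing $\hat\Phi_k$ to within $1/K$ (any $f^k\in\cF$ if $\cB^k$ is empty).
\STATE \textbf{Execute} $\pi^k=\pi_{f^k}$ for one episode.
\ENDFOR
\STATE \textbf{Output} the uniform mixture $\pi^{\rm out}$ of $\pi^1,\dots,\pi^K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $c$ for which the following holds. Suppose Assumptions~\ref{as:dec}--\ref{as:comp} hold, let $\delta,\rho\in(0,1]$, and put
\[
\beta=c\big(\log[3\cN_\cG(\rho)/\delta]+KH\rho\big),\qquad\lambda=\log(3K)\log\log(16H).
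\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(K)=O\big(\sqrt{HSA^mK\beta\lambda}\big).
\]
In particular, for $\epsilon\in(0,1]$ and $\rho=\epsilon^2/(H^2SA^m\lambda)$, the policy $\pi^{\rm out}$ is $O(\epsilon)$-optimal once the total number of episodes satisfies
\[
K\ge\frac{HSA^m\lambda}{\epsilon^2}\,\log\frac{3\cN_\cG(\rho)}{\delta}.
\]
\end{theorem}

Up to logarithms, this covering scale $\rho$ is the one used by \citet{ejkm22}. The next theorem shows that none of the polynomial factors can be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0,c_1>0$ for which the following holds. Let $m\ge1$, $A\ge2$, $S\ge128$, $H\ge2(m+\log_2S)$ and $0<\epsilon\le1/64$. Suppose that either
\begin{enumerate}
\item[(a)] $S\ge2m$, $\ \log N\ge c_0\log(HSA^m)$, and $K\le c_1HSA^m\log N/\epsilon^2$; or
\item[(b)] $\log N\ge c_0H\log(HSA^m)$ and $K\le c_1HSA^m\log N/\big((m+\log_2S)\,\epsilon^2\big)$.
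\end{enumerate}
Then there are $[0,1]$-valued classes $\cF\subseteq\cG$ with $|\cG|\le N$, and a family of POMDPs satisfying Assumptions~\ref{as:dec}--\ref{as:comp} with these classes, with the following property. Every learner that uses $K$ episodes fails, on some member of the family, to output an $\epsilon$-optimal policy with probability at least $1/2$. In case (b), $\cF$ and $\cG$ are product classes.
\end{theorem}

For constant $\delta$, part (a) matches Theorem~\ref{thm:upper} up to the factor $\lambda$. Part (b) lies within the exact setting of \citet{ejkm22} and loses only a further factor $m+\log_2S\le\log_2(SA^m)$. Applying part (a) to the mixture of the executed policies shows that the expected regret is $\Omega(\sqrt{HSA^mK\log N})$ in the worst case once $K\ge HSA^m\log N$.

Since Theorem~\ref{thm:upper} needs no product structure, it also applies to model classes.

\begin{corollary}[Model classes]\label{cor:model}
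Given a finite class $\Theta$ of $m$-step decodable POMDPs that contains the true one, $\tilde O(HSA^m\log(|\Theta|/\delta)/\epsilon^2)$ episodes suffice to learn an $\epsilon$-optimal policy with probability $1-\delta$.
\end{corollary}

The family in Theorem~\ref{thm:lower}(a) has at most $N$ members, so this rate is also optimal up to logarithms.

\subsection{Linear $m$-step Decodable POMDPs}\label{sec:linear}

We now allow infinitely many latent states. The latent dynamics are \emph{linear of dimension $d$} if $\PP_h(\cdot\mid s,a)=\langle\psi(s,a),\mu_h(\cdot)\rangle$ for unknown $\mathbb R^d$-valued maps $\psi$ and $\mu_h$.

\begin{theorem}\label{thm:linear}
For linear latent dynamics of dimension $d$, Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:model} hold with $d$ in place of $S$.
\end{theorem}

\subsection{Approximately Decodable POMDPs}\label{sec:robust}

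Consider now an arbitrary POMDP with $S$ states, and finite classes $\cF\subseteq\cG$. Let $\bar\cT_hf$ be the conditional mean of $y_h(f)$ given the whole observable history through $a_h$. The following condition replaces all three earlier assumptions.

\begin{assumption}[Approximate short-term memory]\label{as:approx}
There is $f^\circ\in\cF$, and for each $f\in\cF$ there is $g^f\in\cG$, such that for all $h$ and all policies $\pi$,
\[
\EE_\pi\big|f^\circ_h(x_h)-\bar\cT_hf^\circ\big|\le\eta,\qquad\EE_\pi\big|g^f_h(x_h)-\bar\cT_hf\big|\le\eta.
\]
\end{assumption}

Functions of windows with these properties exist whenever some decoder recovers $s_h$ from $z_h$ with probability $1-\eta/2$ under every policy (Appendix~\ref{app:robust}). The assumption then asks that the classes contain them.

Algorithm~\ref{alg:robust} collects data as $m$-\golf\ does, but tests candidates differently. The actions of $\pi_f$ inside the window $x_h$ depend on the earlier history only through the preceding window $x_{h-m}$. For a possible value $u$ of that window, let $\Pi_f(u,x)\in\{0,1\}$ indicate that all actions in $x$ are those $\pi_f$ would take if $x$ were preceded by $u$. We call $u$ an \emph{anchor}. For $h\le m$, the only anchor is the empty sequence. Define
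\begin{gather*}
\iota=\log\frac{6HKS|\cG|^3}{\delta},\qquad\gamma=\min\Big\{1,\sqrt{\frac{SA^m\iota}{K}}\Big\},\qquad A_h=A^{\min\{h,m\}},\qquad\alpha_h=\frac{K\eta}{A_h}+\frac{25\iota}{\gamma},\\
w_{h,f,g,u}(x)=\Pi_f(u,x)\,\one\{f_h(x)-g_h(x)\ge\gamma\},
\end{gather*}
where $A$ is now the exact number of actions.

\begin{algorithm}[t]
\caption{Anchored \golf}\label{alg:robust}
\begin{algorithmic}[1]
\FOR{epoch $k=1,\dots,K$}
\STATE \textbf{Set} the anchors of step $h$ to $\{x^i_{h-m}:i<k\}$ if $h>m$, and to the empty sequence otherwise.
\STATE \textbf{Let} $\cB^k$ contain those $f\in\cF$ such that, for all $h$, all $g\in\cG$ and all anchors $u$ of step $h$,
\[
\textstyle\sum_{i<k}w_{h,f,g,u}(x_h^i)\big(f_h(x_h^i)-y_h^i(f)-\gamma/2\big)\le\alpha_h.
\]
\STATE \textbf{Choose} $f^k\in\cB^k$ maximizing $\hat\Phi_k$ (any $f^k\in\cF$ if $\cB^k$ is empty), and put $\pi^k=\pi_{f^k}$.
\FOR{step $h=1,\dots,H$}
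\STATE \textbf{Collect} $(x_h^k,o_{h+1}^k)$ from a new episode that follows $\pi^k$ before step $m(h)$ and then acts uniformly.
\ENDFOR
\ENDFOR
\STATE \textbf{Output} the uniform mixture $\pi^{\rm out}$ of $\pi^1,\dots,\pi^K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:robust}
Under Assumption~\ref{as:approx}, Algorithm~\ref{alg:robust} uses $KH$ episodes, and with probability at least $1-\delta$,
\[
V^\star-V^{\pi^{\rm out}}=O\bigg(H\log(3K)\bigg[\sqrt{\frac{SA^m\iota}{K}}+\frac{S^2A^m\iota}{K}+S\eta\bigg]\bigg).
\]
\end{theorem}

At $\eta=0$, the leading term is the rate of \citet{ejkm22}, which is weaker than Theorem~\ref{thm:upper}. The gain is in the last term. It vanishes whenever $\eta$ decays geometrically in $m$, even at a rate much slower than $A^{-m}$, provided $\log K$ grows polynomially in $m$.

\section{Challenges and Proof Overview}\label{sec:overview}

\subsection{Challenges: One Episode Can Carry Many Errors}

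Let $e_h^k=(f_h^k-(\cT f^k)_h)_+$. The confidence set bounds the \emph{observed} sum $\sum_{i<k}\sum_he_h^k(x_h^i)^2$ by $O(\beta)$. A change of measure needs the corresponding sum of \emph{expectations}. But one episode can contribute as much as $H$, so concentration bounds the expected sum only by $O(H\beta)$. This is precisely the factor we want to save. For product classes one could treat each step separately, at the price of multiplying $\log(1/\delta)$ by $H$. For classes with shared parameters, doing so also multiplies $\log N$ by $H$. What concentrates without loss is the truncated sum $\min\{1,\sum_h(e_h^k)^2\}$, and this quantity is not additive over steps.

\subsection{Proof Overview \& Truncated Occupancies}

The following lemma shows that truncated sums are enough.

\begin{lemma}[Truncated change of measure]\label{lem:key}
Let $P_1,\dots,P_K$ be distributions of sequences $(x_1,\dots,x_H)$ such that $\sum_x\max_kP_k(x_h=x)\le C$ for every $h$. Let the functions $e_h^k$ take values in $[0,1]$, and let $\alpha\ge1$. If
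\[
\sum_{i<k}\EE_{P_i}\min\Big\{1,\sum_he_h^k(x_h)^2\Big\}\le\alpha\quad\text{for all }k\in[K],
\]
then, with $\lambda$ as in Theorem~\ref{thm:upper},
\[
\sum_{k=1}^K\EE_{P_k}\min\Big\{1,\sum_he_h^k(x_h)\Big\}=O\big(\sqrt{HCK\alpha\lambda}\big).
\]
\end{lemma}

The proof discards part of the old data. We stop episode $i$ as soon as \emph{its own} errors $e^i$ add up to one. We then use a visit from that episode against $f^k$ only if $e^i$ and $e^k$ have the same scale at that point. The retained squared errors of $f^k$ sum to at most a constant in each episode, so they are controlled by the truncated sum. The retained occupancies do not depend on $k$, so a potential argument still applies. Since we compare $(e^k)^2$ with $e^i$, the scales can be spaced doubly exponentially, and $O(\log\log H)$ of them suffice.

In the lower bound, the agent can place one bet per episode, in one of about $HSA^m$ slots. One slot is biased in a direction that depends on a hidden property of the current observation. The bias averages to zero, so the slot cannot be recognized without about $\log N/\epsilon^2$ bets in it. For product classes we chain many such games, each with rare favorable observations.

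For Theorem~\ref{thm:robust}, the weight $A_h\Pi_f(u,\cdot)$ turns uniform data into an expectation under a single legitimate policy. The bias of each test is therefore $\eta$ rather than $A^m\eta$. Fixing the anchor also separates the window from the past, which is the role of the moment matching policy in \citet{ejkm22}. Unlike that policy, an anchored policy is known to the learner.

\section{Conclusion}

We have determined the sample complexity and the regret of $m$-step decodable POMDPs with rich observations, up to logarithmic factors. We have also shown that approximation errors need not be amplified exponentially in the memory length.

Our upper bounds keep a completeness assumption, and our algorithms are not computationally efficient in general. We do not know whether the factor $\lambda$ is necessary. Nor do we know whether one algorithm can have both the rate of Theorem~\ref{thm:upper} and the robustness of Theorem~\ref{thm:robust}.

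\appendix

\section{Proof for Section~\ref{sec:warm}}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $t=m(h)$ and $x=(o,a)_{t:h}$. Let $P(o_{t:h}\mid s,a_{t:h})$ be the probability of observing $o_{t:h}$ when $s_t=s$ and the fixed actions $a_{t:h}$ are played. Given $s_t=s$ and the earlier history, the probability of $x_h=x$ under a policy is this number times a product of action probabilities. Hence
\[
\sup_\pi\PP_\pi(x_h=x)\le\sum_s\Big(\sup_\pi\PP_\pi(s_t=s)\Big)P(o_{t:h}\mid s,a_{t:h}).
\]
Sum over $o_{t:h}$, and then over the at most $A^m$ action sequences.
\end{proof}

\section{Proofs of the Upper Bounds}

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\subsection{Properties of Truncated Occupancies}

Given $e_1,\dots,e_H\in[0,1]$, put $I_h=\one\{\sum_{h'<h}e_{h'}<1\}$. The sum $\sum_hI_he_h$ equals $\sum_he_h$ if the latter is below $1$, and lies in $[1,2)$ otherwise. Therefore
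\begin{equation}\label{eq:trunc}
\min\Big\{1,\sum_he_h\Big\}\le\sum_hI_he_h\le2\min\Big\{1,\sum_he_h\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: Scales.} Let $\gamma_0=1$ and $\gamma_j=2^{-2^{j-1}}$ for $j\ge1$, so that $\gamma_j^2\le2\gamma_{j+1}$ for all $j$. Let $\Lambda$ be the least $j\ge1$ with $\gamma_j^2\le1/H$. Then $\Lambda=O(\log\log(16H))$. Put $\lev(a)=j$ for $a\in(\gamma_{j+1},\gamma_j]$ and $0\le j<\Lambda$, and put $\lev(a)=\Lambda$ for $a\in[0,\gamma_\Lambda]$. By construction,
\begin{equation}\label{eq:level}
\lev(a)=\lev(b)\quad\Longrightarrow\quad b^2\le2a+1/H.
\end{equation}

\emph{Step 2: Truncated occupancies.} Let $I_h^k$ be the indicators in \eqref{eq:trunc} for the sequence $e_h^k(x_h)$. For a triple $p=(h,x,j)$ with $0\le j\le\Lambda$, define
\begin{align*}
\nu_k(p)&=P_k(x_h=x,\ I_h^k=1)\,\one\{\lev(e_h^k(x))=j\},\\
\varphi_k(p)&=e_h^k(x)\,\one\{\lev(e_h^k(x))=j\},\\
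\mu(p)&=\max_kP_k(x_h=x).
\end{align*}
Then $\nu_k\le\mu$ and $\sum_p\mu(p)\le\bar C:=HC(\Lambda+1)$. We discard triples with $\mu(p)=0$. By \eqref{eq:trunc}, the quantity $R$ that we must bound satisfies $R\le\sum_k\sum_p\nu_k(p)\varphi_k(p)$.

\emph{Step 3: Errors on past data.} For $i<k$,
\[
\sum_p\nu_i(p)\varphi_k(p)^2=\EE_{P_i}\sum_hI_h^i\,e_h^k(x_h)^2\,\one\{\lev(e_h^i(x_h))=\lev(e_h^k(x_h))\}.
\]
The inner sum is at most $\sum_he_h^k(x_h)^2$. By \eqref{eq:level} and \eqref{eq:trunc}, it is also at most $\sum_hI_h^i(2e_h^i(x_h)+1/H)\le5$. Writing $U_k=\sum_{i<k}\nu_i$, we obtain from the hypothesis that
\begin{equation}\label{eq:past}
\sum_pU_k(p)\varphi_k(p)^2\le5\alpha.
\end{equation}

\emph{Step 4: The potential argument.} This step follows \citet{xie22}. For each $p$, the rounds with $U_k(p)<\mu(p)$ carry total $\nu$-mass at most $2\mu(p)$. Together they contribute at most $2\bar C$ to $R$. In the other rounds $\nu_k/U_k\le1$, and $u\le2\log(1+u)$ on $[0,1]$ gives
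\[
\frac{\nu_k(p)^2}{U_k(p)}\le2\mu(p)\log\frac{U_{k+1}(p)}{U_k(p)}.
\]
Since $U_{K+1}\le K\mu$, these terms sum over $k$ to at most $2\mu(p)\log K$. By Cauchy--Schwarz and \eqref{eq:past},
\[
R\le2\bar C+\sqrt{2\bar C\log K}\,\sqrt{5K\alpha}.
\]
We also have $R\le K$, so the first term can be replaced by $\min\{K,2\bar C\}\le\sqrt{2K\bar C}$. This proves the lemma.
\end{proof}

The loss of a greedy policy is controlled by the same truncated sum.

\begin{lemma}\label{lem:loss}
Let $f\in\cF$ and $e_h=(f_h-(\cT f)_h)_+$. Then
\[
\EE r_1+\Phi(f)-V^{\pi_f}\le4\,\EE_{\pi_f}\min\Big\{1,\sum_he_h(x_h)\Big\}.
\]
\end{lemma}

\begin{proof}
Work under $\pi_f$, and let $v_h=f_h(x_h)=\max_af_h(z_h,a)$ and $v_{H+1}=0$. Let $I_h$ be the indicators in \eqref{eq:trunc}, and let $\sigma=\sum_hI_h$. Each $I_h$ is determined by the history before step $h$, so
\[
\EE\Big[v_1-\sum_{h=2}^{\sigma+1}r_h-v_{\sigma+1}\Big]=\EE\sum_hI_h(v_h-r_{h+1}-v_{h+1})\le\EE\sum_hI_he_h(x_h).
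\]
If $\sigma=H$, then $v_{\sigma+1}=0$. Otherwise $v_{\sigma+1}\le1\le\sum_hI_he_h(x_h)$. Rewards are nonnegative, so $\Phi(f)-\EE\sum_{h\ge2}r_h\le2\,\EE\sum_hI_he_h(x_h)$. Now apply \eqref{eq:trunc}.
\end{proof}

\subsection{Concentration lemma}

All observed windows are reachable, so we identify $Q^\star$ and $\cT f$ with the members of $\cF$ and $\cG$ that represent them. Recall that $e_h^k=(f_h^k-(\cT f^k)_h)_+\in[0,1]$.

\begin{lemma}\label{lem:conc}
If the constant $c$ in Theorem~\ref{thm:upper} is large enough, then with probability at least $1-\delta$:
\begin{enumerate}
\item $Q^\star\in\cB^k$ for all $k\in[K]$;
\item $\sum_{i<k}\EE_{\pi^i}\min\{1,\sum_he_h^k(x_h)^2\}=O(\beta)$ for all $k\in[K]$;
\item $\sum_k\sup_{f\in\cF}|\hat\Phi_k(f)-\Phi(f)|=O(\sqrt{K\beta\lambda})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cG_0$ be a $\rho$-cover of $\cG$ of size $\cN=\cN_\cG(\rho)$. Since $\cF\subseteq\cG$, there is a $2\rho$-cover $\cF_0\subseteq\cF$ of $\cF$ of size at most $\cN$.

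Fix $f\in\cF_0$ and $g\in\cG_0$. For each pair $(i,h)$, write $w=(g_h-(\cT f)_h)(x_h^i)$ and $\xi=y_h^i(f)-(\cT f)_h(x_h^i)$. Given the past, $\xi$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\exp(\frac12\sum w\xi-\frac18\sum w^2)$ is a supermartingale. Moreover,
\[
\cL_k(g,f)-\cL_k(\cT f,f)=\sum_{i<k,\,h}(w^2-2w\xi).
\]
With probability $1-\delta/3$, this difference is therefore at least $\frac12\sum w^2-4\log(3\cN^2/\delta)$ for all $k$ and all such $f,g$. The map $\cT$ is a non-expansion and all functions are bounded by $2$. Passing from the covers to the full classes thus changes each of the at most $KH$ summands by $O(\rho)$. For $c$ large enough we get, for all $f\in\cF$, $g\in\cG$ and $k$,
\begin{equation}\label{eq:excess}
\cL_k(g,f)-\cL_k(\cT f,f)\ge\frac12\sum_{i<k,\,h}(g_h-(\cT f)_h)^2(x_h^i)-\beta.
\end{equation}
Taking $f=Q^\star=\cT Q^\star$ proves item 1. Taking $g=f=f^k$, and using $f^k\in\cB^k$ and $\cT f^k\in\cG$, gives
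\begin{equation}\label{eq:emp}
\sum_{i<k,\,h}e_h^k(x_h^i)^2\le4\beta.
\end{equation}

For $f\in\cF_0$, let $Y(f)=\min\{1,\sum_h(f_h-(\cT f)_h)_+^2(x_h)\}$, and let $Y^i(f)$ be its value in episode $i$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i<k}(\frac12\EE_{\pi^i}Y(f)-Y^i(f))$ is a supermartingale. With probability $1-\delta/3$, for all $k$ and all $f\in\cF_0$,
\[
\sum_{i<k}\EE_{\pi^i}Y(f)\le2\sum_{i<k}Y^i(f)+2\log(3\cN/\delta).
\]
This extends to $\cF$ at an additive cost of $O(KH\rho)$. Together with \eqref{eq:emp}, it proves item 2.

The initial observations are i.i.d. By Hoeffding's inequality, with probability $1-\delta/3$,
\[
\sup_f|\hat\Phi_k(f)-\Phi(f)|\le\sqrt{\frac{\log(6K\cN/\delta)}{2(k-1)}}+4\rho\qquad\text{for }2\le k\le K.
\]
Summing over $k$ and using $K\rho\le\sqrt{K\cdot K\rho}\le\sqrt{K\beta}$ proves item 3.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper}, Corollary~\ref{cor:model} and Theorem~\ref{thm:linear}}

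\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:conc}. By item 1, $\hat\Phi_k(Q^\star)\le\hat\Phi_k(f^k)+1/K$. Item 3 and Lemma~\ref{lem:loss} then give
\[
\Reg(K)\le4\sum_k\EE_{\pi^k}\min\Big\{1,\sum_he_h^k(x_h)\Big\}+O\big(\sqrt{K\beta\lambda}\big).
\]
Apply Lemma~\ref{lem:key} with $P_k=\PP_{\pi^k}$. Proposition~\ref{prop:cover} gives $C=\Seff A^m$, and item 2 gives $\alpha=O(\beta)$. Hence
\begin{equation}\label{eq:general}
\Reg(K)=O\big(\sqrt{H\Seff A^mK\beta\lambda}\big).
\end{equation}
Finally, $\Seff\le S$ and $V^\star-V^{\pi^{\rm out}}=\Reg(K)/K$. The stated choices of $\rho$ and $K$ make this $O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Let $Q_\theta$ and $\cT_\theta$ be the optimal $Q$-function and the Bellman operator of model $\theta$. Take
\begin{equation}\label{eq:modelclass}
\cF=\{Q_\theta:\theta\in\Theta\},\qquad\cG=\{\cT_{\theta'}Q_\theta:\theta,\theta'\in\Theta\}.
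\end{equation}
Then $\cF\subseteq\cG$, Assumptions~\ref{as:real} and~\ref{as:comp} hold, and $|\cG|\le|\Theta|^2$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For the upper bounds it suffices, by \eqref{eq:general}, to show $\Seff\le2d$. The law of $s_1$ does not depend on the policy. For $t\ge2$, the laws of $s_t$ under all policies form a bounded set that spans a space of dimension $d'\le d$. We use a barycentric spanner \citep{ak08}. Choose $d'$ of these laws whose determinant, in a fixed basis, has at least half the supremal absolute value. By Cramer's rule, every other law is a combination of them with coefficients in $[-2,2]$. It is therefore bounded pointwise by twice their sum, which has mass $2d'$.

For the lower bound, any POMDP with $d$ states per step has linear latent dynamics of dimension $d$. Indeed, include the step in the state, and let $\psi(s,a)$ be the vector of transition probabilities.
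\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The construction}

Let $J,W,n$ be positive integers, to be chosen later, and put
\[
D=\lfloor\log_2(S/8)\rfloor,\qquad\ell=W+D+m,\qquad p=\frac1{2J},\qquad\Delta=16\epsilon\le\frac14.
\]
We will ensure that $J\ell+1\le H$ and $\min\{W,m\}\le S/2$. The actions are $0,\dots,A-1$. A \emph{context} is a vector $\xi\in[2J]^n$. For $i\in[n]$, let $\chi_i(\xi)=\one\{\xi(i)=1\}-p$. Under the uniform distribution, the $\chi_i$ are independent and have mean zero.

\paragraph{What the agent sees.}
An episode has $J$ stages of $\ell$ steps each. The agent always observes the name of its location. A stage runs as follows.
\begin{enumerate}
\item The agent starts in a hall. Action $0$ stays there, and any other action moves to the root of a binary tree of depth $D$. At the $W$-th step of the stage, every action moves to the root.
\item In the tree, action $0$ moves to the left child, and any other action moves to the right child.
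\item The leaf is position $1$ of a corridor. Positions $2,\dots,m$ are common to all leaves. At positions before $m$, every action moves forward by one.
\item At position $m$, the agent also sees a fresh uniform context. Action $0$ \emph{passes}: the agent stays in an idle location for any remaining steps of the stage. Any other action \emph{bets}: the agent moves to \textsf{win} or \textsf{lose}, and then stays in \textsf{done} for the rest of the episode.
\end{enumerate}
An agent that passes in every stage visits \textsf{final} at step $J\ell+1$, and then stays in \textsf{done}. The reward is $1$ at \textsf{win}, $1/2$ at \textsf{final}, and $0$ elsewhere.

A \emph{route} consists of the time of leaving the hall, the leaf, and the $m-1$ actions taken before position $m$. A \emph{slot} is a route together with a betting action. The numbers of routes and slots per stage satisfy
\[
R=W2^DA^{m-1}\ge16,\qquad B=R(A-1)\in\big[WSA^m/32,\ WSA^m\big].
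\]
An instance is a tuple $\theta=(b_j,i_j)_{j\in[J]}$ of secret slots $b_j$ and indices $i_j\in[n]$. In stage $j$, a bet in slot $b_j$ with context $\xi$ wins with probability $1/2+\Delta\chi_{i_j}(\xi)$. Every other bet wins with probability $1/2$.

\paragraph{Latent states and decodability.}
The latent state is the location, with one addition. A corridor position in stage $j$ is \emph{marked} if the route so far agrees with that of $b_j$. The marked position $m$ is split into two states, entered with probabilities $p$ and $1-p$. They emit a uniform context conditioned on $\xi(i_j)=1$ and on $\xi(i_j)\ne1$, respectively. With step-dependent transitions, this POMDP produces exactly the process above.

Any one step needs at most six named locations, $S/4$ tree nodes, $\min\{W,m\}$ further corridor positions, and two marked states. The total is at most $S$, and labels can be reused across steps. In the corridor, $z_h$ contains the leaf and all later actions, and $h$ determines the time of leaving the hall. At position $m$, it also contains the context. The POMDP is thus $m$-step decodable. All instances have the same reachable windows.

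\paragraph{Values.}
Let $u_j(\pi,b)$ be the probability that $\pi$ reaches position $m$ of stage $j$ along the route of slot $b$. It does not depend on $\theta$, since only the outcome of a bet does. Each stage uses at most one route, so
\begin{equation}\label{eq:routes}
\frac1B\sum_bu_j(\pi,b)\le\frac1R\le\frac1{16}.
\end{equation}
Put $\bar u(\pi)=\frac1J\sum_ju_j(\pi,b_j)$. Contexts are fresh and $\chi_i(\xi)\le(1-p)\one\{\xi(i)=1\}$. Therefore
\[
V^\pi\le\tfrac12+\Delta(1-p)\,p\sum_ju_j(\pi,b_j)=\tfrac12+\tfrac12\Delta(1-p)\bar u(\pi).
\]
The policy that follows each secret route, and bets in $b_j$ exactly when $\xi(i_j)=1$, has value $\frac12+\Delta(1-p)(1-(1-p)^J)$. Hence
\begin{equation}\label{eq:gap}
\bar u(\pi)<\tfrac12\quad\Longrightarrow\quad V^\star-V^\pi\ge\tfrac\Delta2\big(1-e^{-1/2}-\tfrac14\big)>\tfrac\Delta{16}=\epsilon.
\end{equation}

\subsection{The secret slots stay hidden}

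\begin{lemma}\label{lem:hidden}
There is an absolute constant $c_2$ for which the following holds. Let $n\ge(JB)^{c_2}$ and $K\le2^{-10}J^2B\log n/\Delta^2$, and draw $\theta$ uniformly. Then the output $\hat\pi$ of any learner that uses $K$ episodes satisfies $\EE\,\bar u(\hat\pi)\le1/4$.
\end{lemma}

The learner can choose the contexts on which it bets, so these contexts need not be uniform. We handle this by stopping each likelihood ratio before it becomes large.

\begin{proof}
\emph{Step 1: One stage at a time.} There are at most $K$ bets in total, so at most $J/16$ stages receive more than $16K/J$ bets. For each $j$, define a capped learner. It imitates the original until that learner is about to exceed $16K/J$ bets in stage $j$. From then on it always passes, and it outputs an arbitrary policy. Averaged over $j$, the probability that the two learners differ is at most $1/16$. It thus suffices to prove $\EE u_j(\hat\pi,b_j)\le3/16$ for the capped learner, with the secrets of all other stages fixed.

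\emph{Step 2: Stopped likelihood ratios.} Let $P_{b,i}$ be the law of the interaction when $(b_j,i_j)=(b,i)$. Let $P_0$ be its law when all bets in stage $j$ are fair. Let $\xi_k$ be the stage-$j$ context of episode $k$, which we draw even if it is never shown. Let $I_{k,b}$ indicate a stage-$j$ bet in slot $b$ in episode $k$, and let $\omega_k=\pm1$ be its outcome. The likelihood ratio of $P_{b,i}$ to $P_0$ after $k$ episodes is
\[
L_k^{b,i}=\prod_{k'\le k}\big(1+2\Delta I_{k',b}\,\omega_{k'}\chi_i(\xi_{k'})\big).
\]
Let $\tau^{b,i}$ be the first $k$ with $L_k^{b,i}\ge\sqrt n$, or $\infty$ if there is none. Define
\[
M_k^b=\frac1n\sum_iL^{b,i}_{k\wedge\tau^{b,i}},\qquad Z_k^b=\frac1n\sum_i\one\{\tau^{b,i}\ge k\}L_{k-1}^{b,i}\chi_i(\xi_k).
\]
The context $\xi_k$ is independent of earlier episodes, and the $\chi_i$ are orthogonal and bounded by $1$. Also, $L_{k-1}^{b,i}<\sqrt n$ on $\{\tau^{b,i}\ge k\}$, and $\EE_0L_{k-1}^{b,i}=1$. It follows that $\EE_0(Z_k^b)^2\le n^{-1/2}$.

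Under $P_0$, the process $M^b$ is a martingale with $M_0^b=1$ and increments $2\Delta I_{k,b}\omega_kZ_k^b$. Put $\kappa=4\Delta^2K$ and $\zeta=(1+\sqrt\kappa)n^{-1/4}$. For all $k\le K$ we obtain
\begin{equation}\label{eq:moments}
\EE_0|Z_k^b|\le n^{-1/4},\qquad\EE_0|M_k^b-1|\le\sqrt\kappa\,n^{-1/4}.
\end{equation}

\emph{Step 3: Stopping is unlikely.} The relative entropy of $\mathrm{Ber}(1/2+u)$ with respect to $\mathrm{Ber}(1/2)$ is at most $4u^2$. Given earlier episodes, $(\xi_k,I_{k,b})$ has the same law under $P_{b,i}$ and $P_0$. Omitting superscripts, we get
\[
\EE_{b,i}\log L_{K\wedge\tau}\le4\Delta^2\sum_{k\le K}\EE_0\big[\one\{\tau\ge k\}L_{k-1}I_{k,b}\,\chi_i(\xi_k)^2\big].
\]
We have the identity $\chi_i^2=(1-2p)\chi_i+p(1-p)$. The average over $i$ of the expression in brackets is therefore at most
\[
|Z_k^b|+pI_{k,b}M_{k-1}^b\le|Z_k^b|+|M_{k-1}^b-1|+pI_{k,b}.
\]
By \eqref{eq:moments} and the cap $\sum_{k,b}I_{k,b}\le16K/J$,
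\[
\frac1{Bn}\sum_{b,i}\EE_{b,i}\log L_{K\wedge\tau}\le\kappa\zeta+\frac{8\kappa}{J^2B}\le\kappa\zeta+\frac{\log n}{32}.
\]
The negative part of $\log L_{K\wedge\tau}$ has mean at most $1$ under $P_{b,i}$, because $x\log(1/x)\le1$. On $\{\tau\le K\}$, the logarithm is at least $\frac12\log n$. Markov's inequality gives
\begin{equation}\label{eq:stop}
\frac1{Bn}\sum_{b,i}P_{b,i}(\tau^{b,i}\le K)\le\frac1{16}+\frac{2(1+\kappa\zeta)}{\log n}.
\end{equation}

\emph{Step 4: Conclusion.} On the complementary events, a change of measure together with \eqref{eq:routes} and \eqref{eq:moments} gives
\[
\frac1{Bn}\sum_{b,i}\EE_{b,i}\big[u_j(\hat\pi,b)\one\{\tau^{b,i}>K\}\big]\le\frac1B\sum_b\EE_0\big[u_j(\hat\pi,b)M_K^b\big]\le\frac1{16}+\zeta.
\]
Finally, $\kappa\le J^2B\log n\le n^{2/c_2}\log n$ and $n\ge16^{c_2}$. For a large enough absolute $c_2$, this implies $\zeta+2(1+\kappa\zeta)/\log n\le1/16$. Adding \eqref{eq:stop} yields $\EE u_j(\hat\pi,b_j)\le3/16$.
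\end{proof}

By Markov's inequality and \eqref{eq:gap}, every learner fails on some instance with probability at least $1/2$, provided that
\begin{equation}\label{eq:budget}
n\ge(JB)^{c_2}\qquad\text{and}\qquad K\le2^{-18}J^2B\log n/\epsilon^2.
\end{equation}

\subsection{Function classes and parameters}

\paragraph{Case (a).}
Take $J=1$, $W=H-1-D-m\ge H/2$ and $n=\lfloor\sqrt N/B\rfloor$. There are $Bn$ instances, and the classes \eqref{eq:modelclass} satisfy $|\cG|\le(Bn)^2\le N$. For large $c_0$ we have $n\ge B^{c_2}$ and $\log n\ge\frac14\log N$. Since $B\ge HSA^m/64$, the claim follows from \eqref{eq:budget}.

\paragraph{Case (b).}
Take $W=1$, so that $\ell\le m+\log_2S\le H/2$. Take $J=\lfloor(H-1)/\ell\rfloor\ge H/(2\ell)$ and $n=\lfloor N^{1/(4J)}\rfloor$. Define product classes by
\[
\cF_h=\{Q_{\theta,h}:\theta\},\qquad\cG_h=\{(\cT_\theta f)_h:\theta,\ f\in\cF\}.
\]
Then $\cF_h\subseteq\cG_h$, and every instance satisfies realizability and completeness.

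It remains to count. The optimal value $v_j$ after passing in stage $j$ satisfies $v_J=1/2$ and
\[
v_{j-1}=p\big(\tfrac12+\Delta(1-p)\big)+(1-p)v_j.
\]
It is therefore the same in all instances. Thus, for $h$ in stage $j$, the function $Q_{\theta,h}$ depends only on $(b_j,i_j)$. It depends on $i_j$ only at the single betting step of the stage. So $|\cF_h|\le Bn$ at the $J$ betting steps, and $|\cF_h|\le B$ elsewhere. The step-$h$ Bellman operator has at most $Bn$ variants at a betting step and does not depend on $\theta$ at other steps. For large $c_0$,
\[
\log|\cG|\le2H\log B+2J\log n\le\log N.
\]
Also $n\ge(JB)^{c_2}$ and $\log n\ge\log N/(8J)$. Since $B\ge SA^m/32$, the claim follows from \eqref{eq:budget}.

In both cases, every member of $\cF$ vanishes on windows whose last observation has positive reward. Hence all members of $\cG$ take values in $[0,1]$. \qed

\section{Proofs for Section~\ref{sec:robust}}\label{app:robust}

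\subsection{Approximate decoders}

Suppose that $\PP_\pi(\phi_h(z_h)\ne s_h)\le\eta/2$ for all $\pi$ and $h$. Let $q$ be the optimal $Q$-function of the fully observed latent MDP, set to zero at unreachable states. It takes values in $[0,1]$. Put $f_h^\circ(z,a)=q_h(\phi_h(z),a)$. The Bellman equation for $q$ shows that $f_h^\circ(x_h)-\bar\cT_hf^\circ$ is the conditional mean of
\[
\big[f_h^\circ(x_h)-q_h(s_h,a_h)\big]+\big[\max_aq_{h+1}(s_{h+1},a)-\max_af_{h+1}^\circ(z_{h+1},a)\big].
\]
Each bracket has mean absolute value at most $\eta/2$.

Next, let $G_h^f(s,x)\in[0,2]$ be the mean of $y_h(f)$ when the window is $x$ and the transition is made from state $s$. Then $\bar\cT_hf$ is the conditional mean of $G_h^f(s_h,x_h)$. Hence $g_h^f(z,a)=G_h^f(\phi_h(z),(z,a))$ has mean absolute error at most $\eta$. Both inequalities of Assumption~\ref{as:approx} therefore hold for these functions.

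\subsection{Proof of Theorem~\ref{thm:robust}}

We may assume $SA^m\iota\le K$, since the claim is otherwise trivial. Let $\EE_{i,h}$ and $\PP_{i,h}$ refer to the policy that collects the step-$h$ sample in epoch $i$. Let $\pi_f^u$ be the deterministic policy on steps $m(h),\dots,h$ that acts as $\pi_f$ would after the anchor $u$. For every bounded function $\psi$ of the history through $a_h$, importance weighting gives
\begin{equation}\label{eq:is}
A_h\,\EE_{i,h}\big[\Pi_f(u,x_h)\,\psi\big]=\EE\big[\psi\ \big|\ \pi^i\text{ before step }m(h),\text{ then }\pi_f^u\big].
\end{equation}
Assumption~\ref{as:approx} applies to the policy on the right.

\paragraph{Step 1: Concentration of the tests.}
Fix $h,f,g,u$, write $w=w_{h,f,g,u}$, and let $Y_i$ be the $i$-th summand in the test of Algorithm~\ref{alg:robust}. Then $|Y_i|\le\frac52w(x_h^i)$. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=\pm\gamma Y_i/25$. By Ville's inequality, with probability at least $1-2e^{-\iota}$, for all $k$,
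\begin{equation}\label{eq:test}
\Big|\sum_{i<k}(Y_i-\EE_{i,h}Y_i)\Big|\le\frac\gamma4\sum_{i<k}\EE_{i,h}w+\frac{25\iota}\gamma,
\qquad\text{where }\ \EE_{i,h}Y_i=\EE_{i,h}\big[w\,(f_h-\bar\cT_hf-\tfrac\gamma2)\big].
\end{equation}
The anchors are random, so the union bound needs care. Draw in advance an independent episode for every triple of an epoch, a step and a member of $\cF$. The algorithm reveals those indexed by $(k,h,f^k)$. For $h>m$, condition on all episodes drawn for step $h-m$. This fixes a list of at most $K|\cF|$ possible anchors. It does not change the conditional law of the step-$h$ sample given earlier epochs. Hence, with probability at least $1-\delta/3$, \eqref{eq:test} holds for all $h,f,g,k$ and all anchors that are ever used.

\paragraph{Step 2: Utilizing the confidence set.}
By \eqref{eq:is}, $\EE_{i,h}[w\,|f_h^\circ-\bar\cT_hf^\circ|]\le\eta/A_h$ in every test of $f^\circ$. So \eqref{eq:test} gives $f^\circ\in\cB^k$ for all $k$.

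Now let $f\in\cB^k$ and $g=g^f$, and let $u$ be a current anchor. We use \eqref{eq:test}, then \eqref{eq:is}, and then $w(f_h-g_h)\ge\gamma w$, to obtain
\begin{equation}\label{eq:survive}
\alpha_h\ge\sum_{i<k}Y_i\ge\sum_{i<k}\EE_{i,h}\big[w\,(f_h-g_h-\tfrac{3\gamma}4)\big]-\alpha_h\ge\frac14\sum_{i<k}\EE_{i,h}\big[w\,(f_h-g_h)\big]-\alpha_h.
\end{equation}
Define
\begin{gather*}
e_h^f=(f_h-g_h^f)\,\one\{f_h-g_h^f\ge\gamma\}\in[0,1],\qquad\cE_h^f(s,u)=\EE\big[e_h^f(x_h)\mid s_{m(h)}=s,\ \pi_f^u\big],\\
d_{k,t}(s)=\PP_{\pi^k}(s_t=s),\qquad U_{k,t}=\sum_{i<k}d_{i,t},\qquad\Gamma=8K\eta+200A^m\iota/\gamma.
\end{gather*}
Here $\cE_h^f(s,u)$ refers to the process started from $s$ at step $m(h)$. By \eqref{eq:is} and \eqref{eq:survive}, every current anchor $u$ satisfies
\begin{equation}\label{eq:anchor}
\sum_sU_{k,m(h)}(s)\,\cE_h^f(s,u)\le8A_h\alpha_h\le\Gamma.
\end{equation}

\paragraph{Step 3: From anchors to the actual past.}
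Let $h>m$. For $f\in\cF$, a state $s$ and $n\in[K]$, consider the deterministic set $\cU_{h,f,s,n}=\{u:\cE_h^f(s,u)>\Gamma/n\}$. For a fixed set $\cU$, the process
\[
\one\{x_{h-m}^i\notin\cU\text{ for all }i<k\}\,\exp\sum_{i<k}\PP_{i,h-m}(x_{h-m}\in\cU)
\]
is a supermartingale, because $(1-y)e^y\le1$. So, with probability at least $1-\delta/3$, the following holds for all these sets and all $k$. If the set contains no current anchor, then the sum in the exponent is at most $\iota$.

Write $t=m(h)$ and $t'=m(h-m)$. Let $\cU^k$ be the union of the sets $\cU_{h,f^k,s,\lfloor U_{k,t}(s)\rfloor}$ over all $s$ with $U_{k,t}(s)\ge1$. By \eqref{eq:anchor}, none of these sets contains a current anchor. Let $b_k(s)$ be the probability that $x_{h-m}\in\cU^k$ when uniform actions are played from $s_{t'}=s$. Then
\[
\sum_sU_{k,t'}(s)\,b_k(s)\le S\iota.
\]
Under any policy, the probability of the same event given $s_{t'}=s$ is at most $A^mb_k(s)$.

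Given $s_t$ and the earlier history, $\pi^k$ acts as $\pi_{f^k}^u$ with $u=x_{h-m}$. Hence $\EE_{\pi^k}e_h^{f^k}(x_h)=\EE_{\pi^k}\cE_h^{f^k}(s_t,x_{h-m})$. Split according to whether $x_{h-m}\in\cU^k$, and use $\Gamma\ge1$ and $\lfloor U\rfloor\ge U/2$ for $U\ge1$. This gives
\begin{equation}\label{eq:onpolicy}
\EE_{\pi^k}e_h^{f^k}(x_h)\le\sum_sd_{k,t}(s)\min\Big\{1,\frac{2\Gamma}{U_{k,t}(s)}\Big\}+\sum_sd_{k,t'}(s)\min\Big\{1,\frac{SA^m\iota}{U_{k,t'}(s)}\Big\}.
\end{equation}
For $h\le m$, the same bound without the second sum follows directly from \eqref{eq:anchor}.

As in Step 4 of the proof of Lemma~\ref{lem:key}, for every $a\ge1$ and every $s$,
\[
\sum_kd_{k,t}(s)\min\{1,a/U_{k,t}(s)\}\le2+2a\log K.
\]
Summing \eqref{eq:onpolicy} over $k$ therefore yields
\begin{equation}\label{eq:total}
\sum_k\EE_{\pi^k}e_h^{f^k}(x_h)=O\big(S(\Gamma+SA^m\iota)\log(3K)\big).
\end{equation}

\paragraph{Step 4: Putting everything together.}
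For any $f\in\cF$ and any policy $\pi$, telescoping $\max_af_h(z_h,a)\ge f_h(x_h)$ gives
\[
\EE r_1+\Phi(f)-V^\pi\ge\sum_h\EE_\pi\big[f_h(x_h)-\bar\cT_hf\big],
\]
with equality when $\pi=\pi_f$. Taking $f=f^\circ$ gives $V^\star\le\EE r_1+\Phi(f^\circ)+H\eta$. Taking $f=f^k$ and $\pi=\pi^k$, and using $f_h-g_h^f\le\gamma+e_h^f$, gives
\[
\EE r_1+\Phi(f^k)-V^{\pi^k}\le H(\eta+\gamma)+\sum_h\EE_{\pi^k}e_h^{f^k}(x_h).
\]
The estimate $\hat\Phi_k$ uses the i.i.d.\ initial observations of the step-$1$ samples. By Hoeffding's inequality and optimism, $\sum_k(\Phi(f^\circ)-\Phi(f^k))=O(\sqrt{K\iota})$ except on a further event of probability $\delta/3$. Combining these bounds with \eqref{eq:total}, we conclude that
\[
V^\star-V^{\pi^{\rm out}}=O\Big(\sqrt{\iota/K}+H(\eta+\gamma)+HS\log(3K)\Big[\eta+\frac{A^m\iota}{\gamma K}+\frac{SA^m\iota}K\Big]\Big).
\]
Substituting $\gamma=\sqrt{SA^m\iota/K}$ completes the proof. \qed

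\end{document}
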